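# A short proof of selection consistency in linear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Li (2012) established the weak oracle property of a concave penalized estimator of fixed effects, with a proxy in place of the unknown covariance of the random effects. We prove their theorem by minimizing one auxiliary function, in which the penalty on the true coefficients is held constant near zero. The proof needs no fixed point theorem, no second order condition and no convexity, so their assumptions on the second derivative of the penalty can be dropped. We make explicit a uniformity convention used in the original argument and show that the statement fails without it. The same construction gives a corrected form of their theorem on random effects.

*AMS subject classifications.* Primary 62J05, 62J07.

*Key words and phrases.* Concave penalty, linear mixed effects models, proxy matrix, weak oracle property.

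## 1. Introduction

Concave penalties such as SCAD [Fan and Li (2001)] are a standard tool for selecting variables. In a mixed model the natural loss involves the covariance of the random effects, which is rarely known. Theorem 1 of Fan and Li (2012) says that a rough proxy is enough. With high probability, the penalized criterion has a strict local minimizer with the correct support and a small error in every coordinate, even among exponentially many candidate fixed effects. Ghosh and Thoresen (2018) give related results for penalized likelihood.

Such results have been proved in two main ways. The first is to solve the stationarity equations and then certify the solution. Fan and Li (2012) solve them by Miranda's theorem, which is equivalent to Brouwer's. They then apply the sufficient conditions of Lv and Fan (2009, Theorem 1), which include a comparison of Hessians. See Fan and Lv (2011) for generalized linear models, and Zhang and Zhang (2012) for sign consistent solutions of the first order conditions.

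The second way is the primal-dual witness method of Wainwright (2009), which minimizes over the true support and then checks the other coordinates. Loh and Wainwright (2017) extend it to concave penalties, under conditions that make the restricted problem convex. Ghosh, Gupta and Ghosh (2026) also use strong convexity, for a logarithmic penalty. The hypotheses of Fan and Li (2012) do not make the restricted problem convex. If the penalty is flat near the true coefficients, one can work directly with the oracle least squares estimator [Kim, Choi and Oh (2008), Shin and Park (2026)], but the theorem does not assume this either.

In this paper we modify the witness construction. On the true support we replace $p(|t|)$ by $p(|t|\vee h)$, where $h$ is half the smallest signal, and take a global minimizer. The new penalty is $p'(h)$-Lipschitz everywhere. This bounds the bias at once and places the minimizer where the two penalties agree. The minimizer is almost surely unique, which gives strictness without a Hessian.

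Our contribution is this combination, whose ingredients are known. Truncation is a familiar device in variational problems. Uniqueness under almost every linear perturbation is classical [see Bolte, Daniilidis and Lewis (2009), Proposition 7], and Cox (2020) proves almost sure uniqueness for nonconvex penalized least squares. The treatment of the zero coordinates is the usual strict dual feasibility step, and the covariance comparisons are those of Fan and Li (2012). We prove each step needed for the fixed effects theorem.

Section 2 states that theorem, and Section 3 gives a supplementary result on random effects. Section 4 contains two examples concerning the original statements. A discussion follows in Section 5, and the proofs are in Section 6.

## 2. Penalized estimation of fixed effects

### 2.1. Model and criterion

Stack $n$ observations on $N$ subjects as
$$
y=X\beta_0+Z\gamma+\varepsilon,\qquad \gamma\sim N(0,\mathcal G),\qquad \varepsilon\sim N(0,\sigma^2I).
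$$
Here $\gamma$ and $\varepsilon$ are independent, $\sigma>0$ is fixed, $Z=\operatorname{diag}(Z^{(1)},\dots,Z^{(N)})$ and $\mathcal G=\operatorname{diag}(G,\dots,G)$. The designs are deterministic, and the $d_n$ columns of $X$ have norm $\sqrt n$. Given a proxy $\mathcal M$ for $\sigma^{-2}\mathcal G$, put
$$
P_z=(I+\sigma^{-2}Z\mathcal GZ^T)^{-1},\qquad \widetilde P_z=(I+Z\mathcal MZ^T)^{-1}.
$$
Writing $p=p_{\lambda_n}$ for the penalty, the criterion is
$$
\widetilde Q_n(\beta)=\tfrac12(y-X\beta)^T\widetilde P_z(y-X\beta)+n\sum_{j=1}^{d_n}p(|\beta_j|).
$$

**Condition 1.** The function $p$ is nondecreasing and concave on $[0,\infty)$, with $p(0)=0$ and $p'(0+)=\lim_{t\downarrow0}p(t)/t\in(0,\infty)$.

Throughout, $p'$ denotes the right derivative.

### 2.2. Weak oracle property

Subscripts 1 and 2 refer to the nonzero and the zero coordinates of $\beta_0$. Let $a_n$ be the smallest nonzero $|\beta_{0,j}|$, and let $H=X^T\widetilde P_zX$. Inequalities between symmetric matrices are in the positive semidefinite order.

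**Condition 2.** There are constants $c_0,c_1>0$, $\tau\in(0,1/2)$ and $\theta\in(2\tau,1]$ for which the following hold.

(A) $a_nn^\tau(\log n)^{-3/2}\to\infty$.

(B) $\sigma^{-2}\mathcal G\le c_1\mathcal M$ and $\mathcal M\le c_1(\log n)\sigma^{-2}\mathcal G$.

(C) $X_1^TP_zX_1\ge c_0n^\theta I$, and
$$
np'(a_n/2)\,\|H_{11}^{-1}\|_\infty\le n^{-\tau}(\log n)^{3/4},\tag{1}
$$
$$
\Delta_n:=p'(0+)-p'(a_n/2)\,\|H_{21}H_{11}^{-1}\|_\infty>0.\tag{2}
$$

These are the conditions of Fan and Li (2012), with all requirements on $p''$ and the unneeded eigenvalue bounds removed.

**Theorem 1.** *Let Conditions 1 and 2 hold, and put $\kappa=(c_1\vee1)\sigma^2$. With probability at least*
$$
1-2d_n\exp\{-n\Delta_n^2/(2\kappa)\}-o(1),\tag{3}
$$
*the criterion $\widetilde Q_n$ has a strict local minimizer $\widehat\beta$ such that*
$$
\|\widehat\beta_1-\beta_{0,1}\|_\infty<n^{-\tau}\log n,\qquad \widehat\beta_2=0.\tag{4}
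$$
*In particular, the probability tends to one if $\sqrt n\lambda_n\to\infty$, $\log d_n=o(n\lambda_n^2)$, and (2) holds uniformly, in the sense that $\liminf\Delta_n/\lambda_n>0$.*

The last assertion is Theorem 1 of Fan and Li (2012). Uniformity follows from two customary conventions: $p'(0+)$ is a fixed multiple of $\lambda_n$, and the ratio of the second term in (2) to the first stays below a constant smaller than one. Both are explicit in Fan and Lv (2011, Conditions 1 and 2).

Fan and Li (2012) do not state these conventions, but their proof relies on them. It treats the noise in the score as $o_p(np'(0+))$ and then absorbs it into the strict inequality (2). Example 1 shows that their conclusion can fail if either convention is dropped. The bound (3) needs neither.

## 3. Selecting random effects

This section is not needed for Theorem 1.

### 3.1. Group penalized criterion

Suppose that $d_n<n$, and let $P_x$ project onto the orthogonal complement of the columns of $X$. Of $q$ candidate random effects, $s\ge1$ are true, meaning that they have positive variance. Let $m$ be the largest number of observations on a subject. All three numbers may depend on $n$.

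The block $\gamma_{\cdot k}\in\mathbb R^N$ collects effect $k$ over the subjects. We write $|\cdot|$ for the Euclidean norm and $\|\gamma\|_*=\max_k|\gamma_{\cdot k}|$. The induced matrix norm is also denoted by $\|\cdot\|_*$. For a positive definite proxy $\mathcal M=\operatorname{diag}(M,\dots,M)$, the criterion is
$$
\widetilde Q_n^*(\gamma)=\tfrac12|P_x(y-Z\gamma)|^2+\tfrac12\gamma^T\mathcal M^{-1}\gamma+n\sum_{k=1}^qp(|\gamma_{\cdot k}|).
$$

### 3.2. Selection consistency

Subscripts 1 and 2 now refer to the true and the remaining random effects. Define
$$
D=Z_1^TP_xZ_1,\qquad T_{11}=D+\sigma^2\mathcal G_{11}^{-1},\qquad \widetilde T=Z^TP_xZ+\mathcal M^{-1}.
$$
The oracle estimates are $\gamma^*=T_{11}^{-1}Z_1^TP_xy$ and $\widetilde\gamma^*=\widetilde T_{11}^{-1}Z_1^TP_xy$. For $b_n>0$, put $h_n=\sqrt Nb_n/2$ and $\Omega^*=\{\min_k|\gamma^*_{\cdot k}|\ge2h_n\}$.

**Condition 3.** There are constants $c_3>0$ and $\delta\in(0,1/2)$ for which the following hold.

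(A) $Z\mathcal GZ^T\le c_3sI$, the eigenvalues of $D/m$ and $G_{11}$ lie in $[c_3,c_3^{-1}]$, and
$$
np'(h_n)\|\widetilde T_{11}^{-1}\|_\infty\le\sqrt Nn^{-\delta}.\tag{5}
$$

(B) $p''$ exists on $[h_n,\infty)$, and $\sup_{t\ge h_n}|p''(t)|=o(1/N)$.

(C) $\mathcal M\ge\sigma^{-2}\mathcal G$.

(D) $\liminf p'(0+)/\lambda_n>0$, the columns of $Z$ have squared norms uniformly $O(m)$, and $M_{12}=0$.

Parts (A)–(C) come from Fan and Li (2012), with (B) read in absolute value and their irrepresentable condition omitted. Part (D) lists properties that their proof uses without assuming them.

**Theorem 2.** *Let Conditions 1 and 3 hold, and put $r_n=n^2\lambda_n^2/(Nms)$. Suppose that $b_nn^\delta/\sqrt N\to\infty$, $r_n\to\infty$ and $\log(Nq)=o(r_n)$. On $\Omega^*$, outside an event of probability $o(1)$, the criterion $\widetilde Q_n^*$ has a strict local minimizer $\widehat\gamma$ whose nonzero blocks are exactly the true ones, and*
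$$
N^{-1/2}\|\widehat\gamma_1-\widetilde\gamma^*\|_*\le K_nn^{-\delta},\qquad K_n:=\frac{\|\widetilde T_{11}^{-1}\|_*}{\|\widetilde T_{11}^{-1}\|_\infty}\le\sqrt N.\tag{6}
$$

Fan and Li (2012, Theorem 2) state (6) without $K_n$. Example 2 shows that this is false in general. Our proof gives their bound when (5) is assumed in the norm $\|\cdot\|_*$, and in particular when $p'(h_n)=0$.

## 4. Examples

**Example 1** (The conventions behind Theorem 1). Take four observations per subject, $Z^{(i)}=(1,1,1,1)^T$, $G=\sigma=1$ and $\mathcal M=I$. Let $x$ and $x'$ repeat the patterns $(1,1,-1,-1)$ and $(1,-1,1,-1)$. For $0\le\rho<1$, set
$$
X=\bigl(x,\ \rho x+\sqrt{1-\rho^2}\,x'\bigr),\qquad \beta_0=(1,0)^T,\qquad p(t)=\mu t.
$$
Then $P_zX=\widetilde P_zX=X$. Let $\lambda_n=n^{-1/3}$, and choose either $(\mu,\rho)=(\lambda_n^2,0)$ or $(\mu,\rho)=(\lambda_n,1-1/n)$. Each choice violates just one convention. Both satisfy all the printed hypotheses of Fan and Li (2012, Theorem 1), with $\tau=1/4$ and $\theta=1$.

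A local minimizer with $\widehat\beta_1>0$ and $\widehat\beta_2=0$ must satisfy $x^T(y-x\widehat\beta_1)=n\mu$ and $X_2^T(y-x\widehat\beta_1)\le n\mu$. Hence
$$
n^{-1/2}x'^T\varepsilon\le\sqrt n\,\mu\sqrt{(1-\rho)/(1+\rho)}.
$$
The left side is standard normal, and the right side tends to zero for both choices. So (4) holds with probability at most $1/2+o(1)$.

**Example 2** (The factor in Theorem 2). Take $N=9$, $q=s$ even, and $2s$ observations per subject. Let $\sigma=1$, $G=I/6$ and $M=I$, and let $X$ be one column orthogonal to $Z$. Choose $Z$ so that
$$
Z^{(i)T}Z^{(i)}=\frac s3\operatorname{diag}(A_i^{-1},\dots,A_i^{-1}),\qquad A_1=I_2,\qquad A_i=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}\quad(i\ge2).
$$
Put $\delta=1/4$, $b_n=n^{-1/8}$ and $\lambda_n=\log n$. Take a smooth increasing concave $p$ with $p(0)=0$ and $p'(0+)=\lambda_n$, whose slope on $[h_n,\infty)$ is the constant giving equality in (5). The hypotheses of Theorem 2 hold with $c_3=1/6$ and $r_n=18\log^2n$. The irrepresentable condition is void, since every effect is true.

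The problem splits into $s/2$ independent, identically distributed pairs of effects. On each pair, $\gamma^*$ and $\widetilde\gamma^*$ are centered Gaussian with covariance tending to $I/6$. Thus $\Pr(\Omega^*)\ge1-O(sb_n^9)\to1$. Also, with probability tending to one, some pair of blocks of $\widetilde\gamma^*$ falls in a prescribed neighborhood of $(e_1,e_2)\in\mathbb R^9\times\mathbb R^9$.

Suppose that a local minimizer $\widehat\gamma$ satisfied (6) without $K_n$. Its blocks in that pair would also be near $(e_1,e_2)$. On the pair, stationarity reads
$$
\widetilde\gamma^*-\widehat\gamma=np'(h_n)\widetilde T_{11}^{-1}\omega,\qquad \omega_{\cdot k}=\widehat\gamma_{\cdot k}/|\widehat\gamma_{\cdot k}|.
$$
The matrix $np'(h_n)\widetilde T_{11}^{-1}$ acts on subject $i$ as $3n^{-\delta}\{A_i+o(1)\}$. The first block of $(\widetilde\gamma^*-\widehat\gamma)/(3n^{-\delta})$ in the pair is therefore near $e_1+e_2/3$, whose norm exceeds one. For a small enough neighborhood and large $n$, this is a contradiction.

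## 5. Discussion

The original proof first produces a stationary point and must then show that it is a minimum. Ours starts from a minimum, so Miranda's theorem, the criterion of Lv and Fan (2009) and the Hessian comparison all disappear. The penalty enters the estimates for Theorem 1 only through $p'(0+)$ and $p'(a_n/2)$. Penalties with corners, such as the capped $L_1$ penalty, are therefore covered. Normality is used there only for a tail bound and the existence of a density.

As in the original results, the conclusion is the existence of a local minimizer. The auxiliary function depends on the true support and does not provide an algorithm.

## 6. Proofs

Divide the coordinates of a vector $x$ into blocks $x_k$, with Euclidean norms $|x_k|$, and let $\|x\|_*=\max_k|x_k|$. For Theorem 1 the blocks are single coordinates, so that $\|\cdot\|_*=\|\cdot\|_\infty$.

Split the blocks as $x=(u,v)$, and split a vector $\xi=(\xi_1,\xi_2)$ and a matrix $H\ge0$ accordingly. Assume that $H_{11}$ is positive definite. For $h>0$, define
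$$
Q(x)=\tfrac12x^THx-\xi^Tx+n\sum_kp(|x_k|),
$$
$$
F(u)=\tfrac12u^TH_{11}u-\xi_1^Tu+n\sum_kp(|u_k|\vee h).
$$

**Lemma 1.** *Under Condition 1, $F$ has a global minimizer $\widehat u$, and the following hold.*

(a) *The vector $g=\xi_1-H_{11}\widehat u$ satisfies $\|g\|_*\le np'(h)$.*

(b) *The minimizer is unique for Lebesgue almost every $\xi_1$.*

(c) *If it is unique, $\min_k|\widehat u_k|>h$ and $\|\xi_2-H_{21}\widehat u\|_*<np'(0+)$, then $(\widehat u,0)$ is a strict local minimizer of $Q$.*

*Proof.* The function $F$ is continuous and tends to infinity with $|u|$, so it has a minimizer.

(a) Since $p$ is concave and nondecreasing, $p(|\cdot|\vee h)$ is $p'(h)$-Lipschitz. For $t>0$, adding $tg_k$ to block $k$ of $\widehat u$ therefore changes $F$ by at most
$$
-t|g_k|^2+tnp'(h)|g_k|+O(t^2).
$$
The change is nonnegative. Divide by $t$ and let $t\downarrow0$.

(b) The value $f(\xi_1)=\min F$ is a minimum of affine functions of $\xi_1$, so it is concave. Every minimizer satisfies $f(\xi_1+te_j)\le f(\xi_1)-te_j^T\widehat u$ for all real $t$. Hence $e_j^T\widehat u=-\partial_jf(\xi_1)$ whenever this derivative exists. A concave function on $\mathbb R$ is differentiable off a countable set. By Fubini's theorem, all the partial derivatives of $f$ exist almost everywhere, and they determine $\widehat u$.

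(c) Fix $c$ with $\|\xi_2-H_{21}\widehat u\|_*<c<np'(0+)$. For $(u,v)$ near $(\widehat u,0)$, we have $\min_k|u_k|>h$ and $\|\xi_2-H_{21}u\|_*\le c$. We also have $np(|v_k|)>c|v_k|$ unless $v_k=0$. Discarding $\frac12v^TH_{22}v\ge0$ gives
$$
Q(u,v)\ge F(u)+\sum_k\{np(|v_k|)-c|v_k|\}\ge F(\widehat u)=Q(\widehat u,0).
$$
The second inequality is strict unless $(u,v)=(\widehat u,0)$. ∎

### 6.1. Proof of Theorem 1

Take $H=X^T\widetilde P_zX$, $\xi=X^T\widetilde P_zy$ and $h=a_n/2$. Then $Q$ and $\widetilde Q_n$ differ by a constant.

We may assume that $c_1\ge1$ and $n\ge3$. Condition 2(B) gives $P_z^{-1}\le c_1\widetilde P_z^{-1}$ and $\widetilde P_z^{-1}\le c_1(\log n)P_z^{-1}$. The vector $w=\xi-H\beta_0$ is centered Gaussian. Since $\operatorname{var}(y)=\sigma^2P_z^{-1}$, these comparisons and Condition 2(C) yield
$$
\operatorname{var}(w)\le\kappa H,\qquad H_{11}\ge\frac{c_0n^\theta}{c_1\log n}I.
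$$
In particular, $X_1$ has full column rank. So it has at most $n$ columns, and $\xi_1$ has a density. By Lemma 1(b), $\widehat u$ is almost surely unique.

With $B=H_{21}H_{11}^{-1}$, the definition of $g$ gives
$$
\widehat u-\beta_{0,1}=H_{11}^{-1}w_1-H_{11}^{-1}g,\qquad \xi_2-H_{21}\widehat u=(w_2-Bw_1)+Bg.\tag{7}
$$
Because $\widetilde P_z\le I$, the two Gaussian terms satisfy
$$
\operatorname{var}(H_{11}^{-1}w_1)\le\kappa H_{11}^{-1},\qquad \operatorname{var}(w_2-Bw_1)\le\kappa(H_{22}-BH_{11}B^T)\le\kappa X_2^TX_2.
$$
Their coordinates thus have variances $O(n^{-\theta}\log n)$ and at most $\kappa n$, respectively. The Gaussian tail bound and a union bound give, for some constant $c>0$,
$$
\Pr\{\|H_{11}^{-1}w_1\|_\infty\ge n^{-\tau}\}\le2n\exp(-cn^{\theta-2\tau}/\log n)\to0,
$$
$$
\Pr\{\|w_2-Bw_1\|_\infty\ge n\Delta_n\}\le2d_n\exp\{-n\Delta_n^2/(2\kappa)\}.
$$

Outside these two events, insert the bound of Lemma 1(a) into (7). By (1), (2) and Condition 2(A), for large $n$,
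$$
\|\widehat u-\beta_{0,1}\|_\infty<n^{-\tau}\{1+(\log n)^{3/4}\}<n^{-\tau}\log n<a_n/2,
$$
$$
\|\xi_2-H_{21}\widehat u\|_\infty<n\Delta_n+np'(h)\|B\|_\infty=np'(0+).
$$
The first line implies $\min_k|\widehat u_k|>h$. By Lemma 1(c), $\widehat\beta=(\widehat u,0)$ is a strict local minimizer, and it satisfies (4). This proves the bound (3).

Under the additional hypotheses, $n\Delta_n^2\to\infty$ and $\log d_n=o(n\Delta_n^2)$, so (3) tends to one. ∎

### 6.2. Proof of Theorem 2

We use Gaussian concentration [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. It states that if $\zeta$ is a standard normal vector and $\phi$ is $L$-Lipschitz, then for $t>0$,
$$
\Pr\{|\phi(\zeta)-E\phi(\zeta)|\ge t\}\le2e^{-t^2/(2L^2)}.
$$

Apply Lemma 1 with $H=\widetilde T$, $\xi=Z^TP_xy$ and $h=h_n$, so that $Q$ and $\widetilde Q_n^*$ differ by a constant. By Condition 3(A), we can write $P_xy=R\zeta$ with $\zeta$ standard normal and $\|R\|_2=O(\sqrt s)$. Also $\|P_xZ_1\|_2=O(\sqrt m)$. Since $D$ is nonsingular, $Ns\le n\le Nm$.

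We first treat the true blocks. We have $\widehat u-\widetilde\gamma^*=-\widetilde T_{11}^{-1}g$. Moreover $K_n\le\sqrt N$, because $\|x\|_\infty\le\|x\|_*\le\sqrt N\|x\|_\infty$ for vectors. Lemma 1(a) and (5) give
$$
\|\widehat u-\widetilde\gamma^*\|_*\le np'(h)\|\widetilde T_{11}^{-1}\|_*\le K_n\sqrt Nn^{-\delta}\le Nn^{-\delta}=o(h).\tag{8}
$$
Next,
$$
\widetilde\gamma^*-\gamma^*=\widetilde T_{11}^{-1}(T_{11}-\widetilde T_{11})T_{11}^{-1}Z_1^TP_xR\zeta.
$$
Both inverses have spectral norm $O(1/m)$, and Condition 3 gives $0\le T_{11}-\widetilde T_{11}\le(\sigma^2/c_3)I$. Since $s\le m$, each of the $Ns$ coordinates has variance $O(m^{-2})$. Thus $E|\widetilde\gamma^*-\gamma^*|^2=O(N/m)$. This is $o(h^2)$, because $mb_n^2\ge nb_n^2/N\to\infty$. By Markov's inequality and (8), $\min_k|\widehat u_k|>h$ on $\Omega^*$, outside an event of probability $o(1)$.

We now treat the remaining blocks. Put $\eta=\sup_{t\ge h}|p''(t)|$, so that $n\eta=o(m)$. The function $p(t\vee h)+\eta t^2/2$ is nondecreasing and convex on $[0,\infty)$. Hence, for large $n$, $F$ is strongly convex with modulus $\alpha=c_3m/2$. If $\widehat u$ and $\widehat u'$ correspond to $\xi_1$ and $\xi_1'$, adding the two strong convexity inequalities gives
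$$
\alpha|\widehat u-\widehat u'|^2\le(\xi_1-\xi_1')^T(\widehat u-\widehat u').
$$
So $\widehat u$ is an $O(1/m)$-Lipschitz function of $\xi_1$. It is also odd, since the penalty is even and the minimizer is unique.

As $M_{12}=0$, each coordinate of $\xi_2-H_{21}\widehat u$ equals $z^T(R\zeta-P_xZ_1\widehat u)$ for a column $z$ of $Z_2$. This is an odd, $O(\sqrt{ms})$-Lipschitz function of $\zeta$, and therefore has mean zero. Concentration at $t=np'(0+)/\sqrt N$ and a union bound give, for some $c>0$,
$$
\Pr\{\|\xi_2-H_{21}\widehat u\|_*\ge np'(0+)\}\le2Nq\,e^{-cr_n}\to0.
$$
Lemma 1(c) now applies to $\widehat\gamma=(\widehat u,0)$, and (8) gives (6). ∎
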